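# Shifted stabilized SQP: fast local convergence near any noncritical multiplier of a nonlinear program

Claude

*Autonomous unpublished manuscript*

**Abstract** Local superlinear convergence of stabilized sequential quadratic programming (sSQP) rests on an error bound for the Karush–Kuhn–Tucker (KKT) system and on solvability of the subproblems. With equality constraints the first property implies the second. With inequality constraints it does not, and the existing theory adds second-order sufficiency or strict complementarity. We show that this obstruction disappears when the dual cone in the subproblem is translated by a small explicit vector. For nonlinear programs with Lipschitz second derivatives, the shifted method, with the usual localization of steps, is well defined near every noncritical multiplier. It converges quadratically if the shift is a sufficiently large multiple of the squared KKT residual, and with Q-order two for a choice that uses no problem constants. No constraint qualification, curvature sign condition or strict complementarity is needed. The same holds for second-order cone and semidefinite programs under the KKT error bound with a locally unique primal solution. A shift also removes hemistability from the local theory of SQP, and strict complementarity from the noncritical theory of the augmented Lagrangian method. The order of the shift cannot be reduced in general. Finally, at a local minimizer of a nonlinear program admitting an exact penalty, we prove that all multipliers are noncritical if and only if all of them satisfy second-order sufficiency.

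**Keywords** Stabilized SQP · Noncritical multiplier · Error bound · Strict complementarity · Conic programming · Augmented Lagrangian · Quadratic convergence

**Mathematics Subject Classification** 90C30 · 90C31 · 90C55 · 90C22 · 65K05

## 1 Introduction

We study the problem

$$
\text{minimize } f(x)\quad\text{subject to } G(x)\in K, \tag{1}
$$

where $K$ is a closed convex cone in a Euclidean space $Y$, and $f:\mathbf R^n\to\mathbf R$ and $G:\mathbf R^n\to Y$ have locally Lipschitz second derivatives. The main case is mathematical programming (MP), in which $G=(h,g)$, $K=\{0\}\times\mathbf R^m_-$, and multipliers are written $y=(\lambda,\mu)$.

With the Lagrangian $L(x,y)=f(x)+\langle y,G(x)\rangle$, the KKT system of (1) is

$$
\nabla_xL(x,y)=0,\qquad y\in N_K(G(x)), \tag{2}
$$

where $N_K$ is the normal cone. We fix a solution $\bar w=(\bar x,\bar y)$ of (2), put $\bar z=G(\bar x)$, and write $\mathcal M$ for the set of all multipliers associated with $\bar x$. The violation of (2) at $w=(x,y)$ is measured by

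$$
\rho(w)=\big\|\big(\nabla_xL(x,y),\;G(x)-\Pi_K(G(x)+y)\big)\big\|, \tag{3}
$$

where $\Pi_K$ is the projection onto $K$.

In the MP case, the critical cone $C$ consists of all $\xi$ such that $G'(\bar x)\xi$ is tangent to $K$ at $\bar z$ and orthogonal to $\bar y$. The second-order sufficient condition (SOSC) says that the form $\langle\nabla^2_{xx}L(\bar w)\xi,\xi\rangle$ is positive on $C\setminus\{0\}$. The multiplier $\bar y$ is *noncritical* if $\xi=0$ is the only stationary point of the problem of minimizing this form over $C$. This is weaker than SOSC and does not restrict the sign of the form.

Let $w^k=(x^k,y^k)$ be the current iterate, $\rho_k=\rho(w^k)$ and $H_k=\nabla^2_{xx}L(w^k)$. The sSQP method of Wright [19] obtains the next iterate from the system

$$
\begin{aligned}
&\nabla f(x^k)+H_k(x-x^k)+G'(x^k)^*y=0,\\
&y\in N_K\big(G(x^k)+G'(x^k)(x-x^k)-\sigma_k(y-y^k)\big),
\end{aligned} \tag{4}
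$$

where we take $\sigma_k=\rho_k$. By Fischer's theory [9], local superlinear convergence follows from two properties.

**Property 1** (*error bound*). There is $\ell>0$ such that

$$
\|x-\bar x\|+\operatorname{dist}(y,\mathcal M)\le \ell\rho(x,y) \tag{5}
$$

for all $(x,y)$ near $\bar w$.

**Property 2** (*solvability of subproblems*). For all $w^k$ near $\bar w$, the subproblem has a solution at distance $O(\|x^k-\bar x\|+\operatorname{dist}(y^k,\mathcal M))$ from $w^k$.

For MP, Fernández and Solodov [7] derived both properties from SOSC. Izmailov and Solodov [14] asked whether Property 1 is enough on its own. For MP it is equivalent to noncriticality of $\bar y$ [14, Remark 1 and Proposition 3]. They proved that it implies Property 2 when all constraints are equalities, and gave counterexamples with inequalities.

The same division appears elsewhere. Noncriticality suffices for the augmented Lagrangian method with equality constraints, but with inequalities the analysis in [13] also needs strict complementarity. Bonnans' analysis of ordinary SQP [1] needs a solvability assumption, called hemistability, in addition to semistability. Hang and Sarabi [12] recently extended the sSQP theory to piecewise linear-quadratic composite problems. They replace SOSC by noncriticality in the polyhedral case under a relative interior condition, show that this condition cannot be dropped, and leave semidefinite programs open. The question of primal rates mentioned in [14] is treated in [21], again under SOSC if inequalities are present.

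We show that Property 1 does suffice after a small change in the subproblem. Replace (4) by

$$
\begin{aligned}
&\nabla f(x^k)+H_k(x-x^k)+G'(x^k)^*y=0,\\
&y+\tau_ke^k\in N_K\big(G(x^k)+G'(x^k)(x-x^k)-\sigma_k(y-y^k)\big).
\end{aligned} \tag{6}
$$

For MP, the components of $e^k$ corresponding to equalities are zero, and

$$
e_i^k=\max\Big\{0,\,1+\frac{g_i(x^k)}{\sqrt{\rho_k}}\Big\},\qquad \sigma_k=\rho_k,\qquad \tau_k=\kappa_k\rho_k^2 . \tag{7}
$$

Here $\kappa_k$ can be a large constant or $|\log\rho_k|$. Thus the multipliers of nearly active constraints are allowed to become slightly negative. System (6) describes the stationary points of

$$
\begin{aligned}
\text{minimize}_{(x,y)}\quad&\langle\nabla f(x^k),x-x^k\rangle+\tfrac12\langle H_k(x-x^k),x-x^k\rangle+\tfrac{\sigma_k}2\|y\|^2-\tau_k\langle e^k,z\rangle\\
\text{subject to}\quad&z:=G(x^k)+G'(x^k)(x-x^k)-\sigma_k(y-y^k)\in K .
\end{aligned}
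$$

This differs from the usual sSQP subproblem only in the linear part of its objective.

Perturbing bounds to remove degeneracy is an old device in linear and quadratic programming; see, e.g., [11, 3]. The threshold $\sqrt{\rho_k}$ in (7) is borrowed from active-set identification [6]. However, the analysis cannot be reduced to the equality-constrained case, since a noncritical multiplier may become critical when the active inequalities are turned into equalities (Example 2).

For MP, quadratic convergence near noncritical multipliers is already available for LP-Newton and constrained Levenberg–Marquardt methods [5, 10], whose subproblems minimize a linearized KKT residual. Our results concern the SQP and multiplier methods, whose subproblems model the optimization problem itself.

Section 2 proves a solvability result for shifted KKT systems under continuous perturbations, for any $C^2$-cone reducible $K$. Section 3 contains the main result, convergence of shifted sSQP under Property 1. It covers second-order cone and semidefinite programs with nonunique multipliers; see [16] for the relation between Property 1 and noncriticality in those cases. Section 4 gives the corresponding results for SQP and the augmented Lagrangian method. Section 5 identifies a situation in which no shift is needed, and proves a converse to Robinson's stability theorem [17].

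We use the following notation. The polar cone of $K$ is $K^\circ$, the relative interior is ri, and $T^*$ and $T^\dagger$ are the adjoint and the pseudoinverse of a linear operator $T$. The function $\rho$ is locally Lipschitz. Since $y+v\in N_K(z)$ is equivalent to $z=\Pi_K(z+y+v)$, we have

$$
y+v\in N_K(z)\ \Longrightarrow\ \rho(x,y)\le\|\nabla_xL(x,y)\|+2\|G(x)-z\|+\|v\|. \tag{8}
$$

## 2 Solvability of shifted KKT systems

Throughout this section, Property 1 holds and $K$ is $C^2$-cone reducible at $\bar z$ [2, Sect. 3.4.4]. The latter means that $K$ coincides near $\bar z$ with $\Xi^{-1}(Q)$, where $Q$ is a pointed closed convex cone, $\Xi$ is of class $C^2$, $\Xi(\bar z)=0$, and $\Xi'(\bar z)$ is onto.

Put $F=N_K(\bar z)$ and $E=\operatorname{span}F$, and let $P$ be the orthogonal projector onto $E$. Since $F=\Xi'(\bar z)^*Q^\circ$ and $Q^\circ$ has interior points, $E=\operatorname{im}\Xi'(\bar z)^*$. After composing $\Xi$ with a linear isomorphism, we may therefore assume that $\Xi$ takes values in $E$, that $\Xi'(\bar z)=P$, and that $Q$ is the polar of $F$ in $E$. Normal cones to $F$ are always taken in $E$. For $z$ near $\bar z$,

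$$
\nu\in F,\quad \Xi(z)\in N_F(\nu)\quad\Longrightarrow\quad \Xi'(z)^*\nu\in N_K(z). \tag{9}
$$

Indeed, such a point $z$ belongs to $K$ and is a local maximizer of $\langle\nu,\Xi(\cdot)\rangle$ on $K$.

Let $S$ be the Hessian of $\langle\bar y,\Xi(\cdot)\rangle$ at $\bar z$, and set

$$
J=G'(\bar x),\qquad B=PJ,\qquad H=\nabla^2_{xx}L(\bar w)+J^*SJ .
$$

For MP one can take $\Xi(z)=P(z-\bar z)$. Then $S=0$ and $B$ is the Jacobian of the active constraints.

Define a self-adjoint operator on $\mathbf R^n\times E$ by

$$
T(\xi,\eta)=(H\xi+B^*\eta,\;B\xi).
$$

Since $J^*=B^*$ on $E$, we have $\mathcal M=\{\nu\in F\mid B^*(\nu-\bar y)=0\}$. In particular,

$$
(0,\nu-\nu')\in\ker T\qquad\text{for all }\nu,\nu'\in\mathcal M. \tag{10}
$$

We shall use one expansion twice. Let $x=\bar x+\xi$, $z=\bar z+J\xi+\theta$ and $\nu\in E$. As $(\xi,\theta,\nu)\to(0,0,\bar y)$,

$$
\begin{aligned}
\Xi'(z)^*\nu&=\nu+SJ\xi+O(\|\theta\|)+o(\|\xi\|),\\
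\nabla_xL(x,\Xi'(z)^*\nu)&=H\xi+B^*(\nu-\bar y)+O(\|\theta\|)+o(\|\xi\|).
\end{aligned} \tag{11}
$$

The first line is Taylor's formula for the gradient of $\langle\nu,\Xi(\cdot)\rangle$. The second follows by substituting it into
$\nabla_xL(x,y)=J^*(y-\bar y)+\nabla^2_{xx}L(\bar w)\xi+o(\|\xi\|)$, which is valid as $(x,y)\to\bar w$.

The first lemma contains all that we need to know about $T$ besides its symmetry.

**Lemma 1** *There is $\ell_1>0$ such that*

$$
\|\xi\|\le\ell_1\|T(\xi,\nu-\bar y)\|\qquad\text{for all }(\xi,\nu)\in\mathbf R^n\times F, \tag{12}
$$

$$
\operatorname{dist}(\nu,\mathcal M)\le\ell_1\|T(\xi,\nu-\bar y)\|\qquad\text{for all }(\xi,\nu)\in\mathbf R^n\times F\text{ near }(0,\bar y). \tag{13}
$$

*Proof* Let $(\xi,\nu)\in\mathbf R^n\times F$ be close to $(0,\bar y)$. Since $\Xi'(\bar z)$ is onto, Lyusternik's theorem gives $\theta$ such that $z=\bar z+J\xi+\theta$ satisfies $\Xi(z)=0$ and

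$$
\|\theta\|=O(\|\Xi(\bar z+J\xi)\|)=O(\|B\xi\|)+o(\|\xi\|).
$$

Put $x=\bar x+\xi$ and $y=\Xi'(z)^*\nu$. By (9), $y\in N_K(z)$. Hence (5), (8) and (11) give

$$
\|\xi\|+\operatorname{dist}(y,\mathcal M)\le\ell\rho(x,y)=O(\|T(\xi,\nu-\bar y)\|)+o(\|\xi\|).
$$

The last term can be absorbed into the left-hand side. As $\|y-\nu\|=O(\|\xi\|)$, both estimates hold near $(0,\bar y)$.

For an arbitrary $(\xi,\nu)\in\mathbf R^n\times F$, apply the local form of (12) to $(t\xi,\bar y+t(\nu-\bar y))$ with small $t>0$, and divide by $t$. $\square$

Fix $\bar e\in\operatorname{ri}F$. Choose $c\in(0,1]$ so that $F$ contains the closed ball in $E$ with center $\bar e$ and radius $2c$. Since $F$ is a convex cone,

$$
\nu+\tau\bar e+\eta\in F\qquad\text{whenever }\nu\in F,\ \tau>0,\ \eta\in E,\ \|\eta\|\le2c\tau. \tag{14}
$$

The operator $T$ may be singular, so we treat its kernel and range separately, as in a Lyapunov–Schmidt reduction. Along the kernel, the shifted system turns out to be a convex program. Its Slater margin is only of order $\tau$. The point of the next lemma is that the bound on its multipliers does not deteriorate as $\tau\to0$.

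**Lemma 2** *For every $\beta>0$ there are $R_0>0$ and $\varepsilon\in(0,1]$ with the following property. Let $\hat y\in\mathcal M$ satisfy $\|\hat y-\bar y\|\le\varepsilon$, and let $\sigma,\delta,\tau\in(0,\varepsilon]$ satisfy $\tau^2\le\sigma\delta^2$. Let $v=(v_1,v_2)$ and $(p,q)$ in $\mathbf R^n\times E$ satisfy*

$$
\|v\|\le c\tau,\qquad\|p\|\le\tau,\qquad\|q\|\le\beta\sigma\delta .
$$

*Then the problem*

$$
\begin{aligned}
\text{minimize}_{(\xi,\eta)}\quad&\langle p,\xi\rangle-\langle q,\eta\rangle+\tfrac\sigma2\|\eta\|^2\\
\text{subject to}\quad&(\xi,\eta)\in v+\ker T,\qquad \nu:=\hat y+\tau\bar e+\eta\in F
\end{aligned} \tag{15}
$$

*has a unique solution, and this solution satisfies*

$$
\|\xi\|+\operatorname{dist}(\nu,\mathcal M)\le R_0\tau,\qquad\|\eta\|\le R_0\delta. \tag{16}
$$

*A feasible point solves (15) if and only if there is $\zeta$ such that*

$$
\zeta\in N_F(\nu),\qquad(p,\;\zeta+\sigma\eta-q)\in\operatorname{im}T. \tag{17}
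$$

*Every such $\zeta$ satisfies $\|\zeta\|\le R_0(\|p\|+\sigma\delta)$.*

*Proof* The constants in this proof depend only on $\beta$, $\ell_1$, $T$, $\bar e$ and $c$. Note that $\tau\le\delta$.

By (12) with $\nu=\bar y$, the kernel of $T$ contains no vector $(\xi,0)$ with $\xi\ne0$. The objective of (15) is therefore strongly convex on $v+\ker T$. By (14), the point $v$ is strictly feasible. Thus (15) has a unique solution. Its necessary and sufficient optimality condition is (17), because $(\ker T)^\perp=\operatorname{im}T$.

For any feasible point, (10) gives

$$
T(\xi,\nu-\bar y)=Tv+\tau T(0,\bar e)=O(\tau).
$$

Hence $\|\xi\|=O(\tau)$ by (12). Comparing the objective values at the solution and at $v$, we obtain

$$
\tfrac\sigma2\|\eta\|^2\le\beta\sigma\delta\|\eta\|+O(\tau^2+\sigma\delta\tau)\le\beta\sigma\delta\|\eta\|+O(\sigma\delta^2).
$$

Therefore $\|\eta\|=O(\delta)$. It follows that $(\xi,\nu)$ is within $O(\varepsilon)$ of $(0,\bar y)$. For small $\varepsilon$, estimate (13) applies and yields $\operatorname{dist}(\nu,\mathcal M)=O(\tau)$. This proves (16).

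To bound $\zeta$, we use a second strictly feasible point, close to the solution. Let $\check y$ be the projection of $\nu$ onto $\mathcal M$, and put $\nu'=\check y+\tau\bar e+v_2$. By (14), $F$ contains the ball of radius $c\tau$ around $\nu'$. Since $\zeta\in N_F(\nu)$,

$$
c\tau\|\zeta\|\le\langle\zeta,\nu-\nu'\rangle .
$$

The vector

$$
d=(\xi-v_1,\;\nu-\nu')=(\xi,\eta)-v-(0,\check y-\hat y)
$$

has norm $O(\tau)$, and it lies in $\ker T$ by (10). It is thus orthogonal to the vector in (17), and

$$
c\tau\|\zeta\|\le-\big\langle(p,\sigma\eta-q),\,d\big\rangle=O\big(\tau(\|p\|+\sigma\delta)\big).
$$

Division by $\tau$ completes the proof. $\square$

All the subproblems considered in this paper have the form

$$
\nabla_xL(x,y)=a_k(x,y),\qquad y+\tau_ke^k\in N_K\big(G(x)+b_k(x,y)-\sigma_k(y-y^k)\big). \tag{18}
$$

In the following statement, $\{w^k\}$ is an arbitrary sequence and need not be generated by an algorithm.

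**Proposition 1** *Let $w^k\to\bar w$ with $\rho_k=\rho(w^k)>0$, and let $e^k\to\bar e$. Let the positive numbers $\sigma_k$, $\kappa_k$, $\tau_k$ satisfy*

$$
\kappa_k\to\infty,\qquad\kappa_k^2\sigma_k\le1,\qquad\tau_k=\kappa_k\sigma_k\rho_k .
$$

*For $R>0$, put*

$$
D_k(R)=\{(x,y)\mid\|x-\bar x\|+\operatorname{dist}(y,\mathcal M)\le R\tau_k,\ \ \|y-y^k\|\le R\rho_k\}.
$$

*Let $a_k$ and $b_k$ be continuous mappings. Suppose that there is $\beta_0\ge0$ such that, for every fixed $R$,*

$$
\sup_{D_k(R)}\|a_k\|=o(\tau_k),\qquad\sup_{D_k(R)}\|b_k\|\le(\beta_0+o(1))\,\sigma_k\rho_k. \tag{19}
$$

*Then there is $R>0$ such that (18) has a solution in $D_k(R)$ for all large $k$.*

*Proof* We drop the index $k$ from $\rho_k,\sigma_k,\kappa_k,\tau_k$. The assumptions imply $\sigma\to0$, $\rho\to0$, and

$$
\sigma\rho=o(\tau),\qquad\tau=o(\rho),\qquad\tau^2\le\sigma\rho^2=o(\sigma\rho). \tag{20}
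$$

Let $\hat y$ be the projection of $y^k$ onto $\mathcal M$. By (5), $\|\hat y-y^k\|\le\ell\rho$. Take $R_0$ from Lemma 2 with $\beta=\beta_0+\ell+1$.

Write $\nu=\hat y+\tau\bar e+\eta$. Let $\Omega$ be the set of all $(\xi,\eta,v,\theta)\in\mathbf R^n\times E\times(\mathbf R^n\times E)\times Y$ such that

$$
\|\xi\|+\operatorname{dist}(\nu,\mathcal M)\le R_0\tau,\qquad\|\eta\|\le R_0\rho,\qquad\|v\|\le c\tau,\qquad\|\theta\|\le\tau/\sqrt\kappa .
$$

This set is compact and convex, and it contains $(0,-\tau\bar e,0,0)$ for large $k$. We construct a set-valued mapping of $\Omega$ into itself whose fixed points give solutions of (18). All asymptotic estimates below are uniform on $\Omega$.

With a point of $\Omega$, associate

$$
x=\bar x+\xi,\qquad z=\bar z+J\xi+\theta,\qquad y=\Xi'(z)^*\nu-\tau e^k .
$$

By (11), $y=\nu+O(\tau)$, and hence

$$
y-y^k-\eta=\hat y-y^k+O(\tau). \tag{21}
$$

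Thus $(x,y)\in D_k(R)$ for some $R$ independent of $k$. Define the following continuous functions on $\Omega$:

$$
\begin{aligned}
p&=H\xi+B^*\eta-\nabla_xL(x,y)+a_k(x,y),\\
\theta^+&=G(x)-\bar z-J\xi+b_k(x,y)-\sigma(y-y^k),\\
q&=P\theta^++\sigma\eta+\Xi(z)-P(z-\bar z).
\end{aligned}
$$

We first estimate them. Since $\theta=o(\tau)$, $B^*(\hat y-\bar y)=0$ and $G'(x)^*e^k\to B^*\bar e$, expansion (11) gives

$$
\nabla_xL(x,y)=H\xi+B^*(\eta+\tau\bar e)-\tau G'(x)^*e^k+o(\tau)=H\xi+B^*\eta+o(\tau).
$$

By (19), $p=o(\tau)$.

Both $G(x)-\bar z-J\xi$ and $\Xi(z)-P(z-\bar z)$ are $O(\tau^2)$. So (19)–(21) yield

$$
\|\theta^++\sigma\eta\|\le(\beta_0+\ell+o(1))\,\sigma\rho .
$$

As $P\eta=\eta$, it follows that $\|q\|\le\beta\sigma\rho$ for large $k$. Moreover, $\theta^+=O(\sigma\rho)=O(\tau/\kappa)$.

For large $k$, Lemma 2 therefore applies with $\delta=\rho$ and these $v$, $p$, $q$. Let $(\xi^+,\eta^+)$ solve (15). Define $\Phi(\xi,\eta,v,\theta)$ as the set of all $(\xi^+,\eta^+,v^+,\theta^+)$ with

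$$
v^+=T^\dagger(p,\;\zeta+\sigma\eta^+-q),
$$

where $\zeta$ satisfies (17) at $(\xi^+,\eta^+)$.

The values of $\Phi$ are nonempty and convex. By Lemma 2,

$$
\|v^+\|=O(\|p\|+\sigma\rho)=o(\tau).
$$

Together with (16) and the estimate of $\theta^+$, this shows that $\Phi$ maps $\Omega$ into itself for large $k$. The graph of $\Phi$ is closed, because the vectors $\zeta$ are bounded, and feasibility in (15) and condition (17) are preserved under limits. By Kakutani's theorem, $\Phi$ has a fixed point.

At a fixed point, $(\xi,\eta)\in v+\ker T$. By (17),

$$
(H\xi+B^*\eta,\;B\xi)=Tv=(p,\;\zeta+\sigma\eta-q). \tag{22}
$$

The first component of (22) says that $\nabla_xL(x,y)=a_k(x,y)$. The equality $\theta=\theta^+$ says that

$$
z=G(x)+b_k(x,y)-\sigma(y-y^k).
$$

It also gives $q=\sigma\eta+\Xi(z)-B\xi$. The second component of (22) then becomes $\Xi(z)=\zeta\in N_F(\nu)$. By (9), $y+\tau e^k=\Xi'(z)^*\nu\in N_K(z)$. Hence $(x,y)$ solves (18). $\square$

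## 3 Local convergence of shifted sSQP

The method needs a rule $e^k=e(w^k)$ for the direction of the shift. We require the following.

**Assumption A** The cone $K$ is $C^2$-cone reducible at $\bar z$. The vector $e(w)$, defined when $\rho(w)>0$, tends to a point $\bar e\in\operatorname{ri}N_K(\bar z)$ as $w\to\bar w$.

For the usual cones this is not a restriction. Call (1) *standard* if $G=(h,g)$ and $K=\{0\}\times(-K_+)$, where $K_+$ is a product of nonnegative half-lines, second-order cones and positive semidefinite cones. Let $\mathbf 1\in K_+$ have the blocks $1$, $(1,0,\dots,0)$ and $I$, respectively. Put

$$
e(w)=\Big(0,\ \Pi_{K_+}\big(\mathbf 1+g(x)/\sqrt{\rho(w)}\big)\Big). \tag{23}
$$

For MP this is the rule in (7).

**Lemma 3** *For a standard problem with Property 1, rule (23) satisfies Assumption A.*

*Proof* Polyhedral and semidefinite cones are $C^2$-cone reducible [2, Sect. 3.4.4]. So is the second-order cone, which is pointed and is given by one regular smooth inequality away from its vertex. Reducibility is preserved under products.

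By (5), $(g(x)-g(\bar x))/\sqrt{\rho(w)}\to0$. Since projections are nonexpansive, it suffices to find the limit of $\Pi_{K_+}(\mathbf 1+sg(\bar x))$ as $s\to+\infty$.

In each block, take a spectral decomposition $g(\bar x)=-\sum_it_ic_i$ with $t_i\ge0$ and $\sum_ic_i=\mathbf 1$. Then

$$
\Pi_{K_+}(\mathbf 1+sg(\bar x))=\sum_i\max\{0,1-st_i\}\,c_i .
$$

For large $s$ this equals $\sum_{i:\,t_i=0}c_i$, which is a relative interior point of the face $\{y\in K_+\mid\langle y,g(\bar x)\rangle=0\}$. This face is the corresponding block of $N_K(\bar z)$. The block of $N_K(\bar z)$ corresponding to $h$ is a linear space, so its relative interior contains $0$. $\square$

As usual in the local theory of SQP methods, remote solutions of the subproblem must be excluded. For a fixed $\Lambda>0$, we accept any solution $w^{k+1}$ with

$$
\|w^{k+1}-w^k\|\le\Lambda\rho_k. \tag{24}
$$

If such a solution exists, then a solution nearest to $w^k$ is one of them, so $\Lambda$ need not be known. If $\rho_k=0$, the method stops and the sequence is continued as a constant.

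**Theorem 1** *Let Property 1 and Assumption A hold. In particular, (1) may be a standard problem with Property 1, or an MP problem with noncritical $\bar y$, and $e$ may be given by (23).*

*Then there are $\bar\kappa\ge1$ and $\bar\Lambda>0$ such that, for each $\Lambda\ge\bar\Lambda$, there are $\Gamma>0$ and a neighborhood $U$ of $\bar w$ with the following properties. Let $w^0\in U$, and at each iteration choose*

$$
\sigma_k=\rho_k,\qquad\tau_k=\kappa_k\rho_k^2,\qquad\bar\kappa\le\kappa_k\le\rho_k^{-1/2}.
$$

*(a) At each iteration, subproblem (6) has a solution satisfying (24).*

*(b) Every sequence so generated converges to a point $w^*=(\bar x,y^*)$ with $y^*\in\mathcal M$, and*

$$
\|w^k-w^*\|\le2\Lambda\rho_k,\qquad\|w^{k+1}-w^*\|\le\Gamma\kappa_k\|w^k-w^*\|^2\qquad\text{for all }k. \tag{25}
$$

*In particular, convergence is Q-quadratic for constant $\kappa_k\ge\bar\kappa$, and has Q-order at least two for $\kappa_k=|\log\rho_k|$.*

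*Proof* Subproblem (6) is system (18) with

$$
\begin{aligned}
a_k(x,y)&=\nabla_xL(x,y)-\nabla_xL(x^k,y)-H_k(x-x^k),\\
b_k(x,y)&=G(x^k)+G'(x^k)(x-x^k)-G(x).
\end{aligned}
$$

By the smoothness assumption, there is $c_1>0$ such that, for $w=(x,y)$ and $w^k$ near $\bar w$,

$$
\|a_k(w)\|\le c_1\|w-w^k\|^2,\qquad\|b_k(w)\|\le c_1\|x-x^k\|^2. \tag{26}
$$

We claim that there are $\bar\kappa$, $\bar\Lambda$ and a closed ball $V$ around $\bar w$ such that (6) has a solution within distance $\bar\Lambda\rho_k$ of $w^k$ whenever $w^k\in V$, $\rho_k>0$ and $\bar\kappa\le\kappa_k\le\rho_k^{-1/2}$.

Suppose not. Then there are $w^k\to\bar w$ and $\kappa_k\in[k,\rho_k^{-1/2}]$ for which (6) has no solution within distance $k\rho_k$ of $w^k$. Fix $R>0$. On $D_k(R)$, for large $k$,

$$
\|x-x^k\|\le\ell\rho_k+R\tau_k\le(\ell+1)\rho_k .
$$

By (26), $a_k=O(\rho_k^2)=o(\tau_k)$ and $\|b_k\|\le c_1(\ell+1)^2\sigma_k\rho_k$ on this set. Thus (19) holds with $\beta_0$ independent of $R$. Proposition 1 now gives solutions at distance $O(\rho_k)$ from $w^k$. This contradiction proves the claim.

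Fix $\Lambda\ge\bar\Lambda$. Let $w^k\in V$, and let $w^{k+1}$ satisfy (6) and (24). If $V$ is small, then $e^k$ is bounded, and (8) and (26) give

$$
\rho_{k+1}\le3c_1\Lambda^2\rho_k^2+2\Lambda\rho_k^2+\tau_k\|e^k\|\le\Gamma_0\kappa_k\rho_k^2 \tag{27}
$$

for some $\Gamma_0$. Since $\kappa_k\rho_k\le\sqrt{\rho_k}$, we can shrink $V$ so that $\rho_{k+1}\le\rho_k/2$. We also shrink it so that (5) and $\rho\le\bar\kappa^{-2}$ hold on $V$.

Choose $U$ so that $\|w^0-\bar w\|+2\Lambda\rho(w^0)$ is less than the radius of $V$ for all $w^0\in U$. By induction, all iterates exist and stay in $V$. This proves (a).

Summing (24) shows that the sequence converges to some $w^*\in V$ and that $\|w^k-w^*\|\le2\Lambda\rho_k$. Since $\rho(w^*)=0$, estimate (5) gives $w^*\in\{\bar x\}\times\mathcal M$. Lipschitz continuity of $\rho$ gives $\rho_k=O(\|w^k-w^*\|)$. Therefore

$$
\|w^{k+1}-w^*\|\le2\Lambda\rho_{k+1}\le2\Lambda\Gamma_0\kappa_k\rho_k^2\le\Gamma\kappa_k\|w^k-w^*\|^2 .
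$$

Finally, $|\log\rho_k|$ lies in $[\bar\kappa,\rho_k^{-1/2}]$ when $\rho_k$ is small. By the first estimate in (25), it is $O(|\log\|w^k-w^*\||)$. $\square$

*Remark 1* Property 1 is also necessary for the conclusion, since the first estimate in (25) with $k=0$ implies (5). If all constraints are equalities, then $e=0$ and we recover the convergence result [14, Theorem 1] for data with Lipschitz second derivatives.

The next example shows that the shift is needed even at a global minimizer satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth. It also shows that a shift of size $o(\rho_k^2)$ is not enough.

*Example 1* Minimize $x_3$ subject to the four constraints

$$
x_1x_2+\tfrac12(x_2^2-x_1^2)-x_3\le0,\qquad x_1x_2-\tfrac12(x_2^2-x_1^2)-x_3\le0,\qquad-x_1\le0,\qquad-x_2\le0 .
$$

Feasible points satisfy $x_3\ge\frac12\max\{x_1,x_2\}^2$. Hence $\bar x=0$ is the unique solution and quadratic growth holds. MFCQ holds with the direction $(1,1,1)$. The multipliers are

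$$
\mu(t)=\Big(\frac{1+t}2,\ \frac{1-t}2,\ 0,\ 0\Big),\qquad|t|\le1 .
$$

The critical cone is $\mathbf R^2_+\times\{0\}$, and the Hessian of the Lagrangian with respect to $(x_1,x_2)$ is

$$
\begin{pmatrix}-t&1\\1&t\end{pmatrix}.
$$

The multiplier $\mu(0)$ is critical, with $\xi=(1,0,0)$. For $t\ne0$ all principal minors of this matrix are nonzero, so $\mu(t)$ is noncritical and Theorem 1 applies.

Let $t>0$; the case $t<0$ is symmetric. Take $x^k=0$ and $\mu^k=\mu(t)+(0,0,s,0)$ with $0<s\le t/(1+t^2)$. Then $\rho_k=\sigma_k=s$ and $e^k=(1,1,1,1)$. Any solution of (6) with shift $\tau\ge0$ satisfies

$$
\begin{gathered}
(1+t^2)x_1=\mu_4-t\mu_3,\qquad(1+t^2)x_2=\mu_3+t\mu_4,\\
\mu_3\ge-\tau,\qquad x_1+s\mu_3\ge s^2,\qquad(\mu_4+\tau)(x_2+s\mu_4)=0 .
\end{gathered}
$$

If $\mu_4>\tau/t$, then $x_2>0$ and the last equation fails. Hence $\mu_4\le\tau/t$, and

$$
s^2\le x_1+s\mu_3=\frac{\mu_4}{1+t^2}-\Big(\frac t{1+t^2}-s\Big)\mu_3\le\frac\tau t .
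$$

So the subproblem has no solution if $\tau<t\rho_k^2$. In particular, the unshifted method violates Property 2 at every noncritical multiplier of this problem.

One might try to avoid the shift by identifying the active inequalities and treating them as equalities, as in [20]. It is asserted in [14, Sect. 5] that noncriticality survives this step. That assertion is valid under strict complementarity or SOSC, but not in general.

*Example 2* Minimize $x_3(x_1-x_2)+\frac12(x_1^2+x_2^2)$ subject to $x_1\ge0$ and $x_2\ge0$. A KKT pair satisfies

$$
x_1=x_2,\qquad\mu_1=x_1+x_3,\qquad\mu_2=x_2-x_3 .
$$

Complementarity gives $0=\mu_1x_1+\mu_2x_2=2x_1^2$. Then $\mu\ge0$ forces $x_3=0$. The problem coincides with its own quadratic model on the critical cone, so $\bar\mu=0$ is noncritical at $\bar x=0$.

Now replace the constraints by $x_1=x_2=0$. Every pair $x=(0,0,t)$, $\mu=(t,-t)$ solves the resulting Lagrange system, so the multiplier has become critical. A Newton-type method for that system, started at such a pair with $t\ne0$, stops at a point that is not stationary for the original problem. Theorem 1 does apply to this example.

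## 4 Consequences for SQP and the augmented Lagrangian method

Proposition 1 does not depend on a particular linearization, and it covers two other methods.

The *shifted SQP subproblem* is (6) with the term $\sigma_k(y-y^k)$ deleted.

The *shifted augmented Lagrangian iteration*, with penalty parameter $1/\sigma_k$, computes a stationary point $x^{k+1}$ of

$$
f(x)-\tau_k\langle e^k,G(x)\rangle+\frac{\sigma_k}2\big\|\Pi_{K^\circ}\big(y^k+\tau_ke^k+G(x)/\sigma_k\big)\big\|^2
$$

and sets

$$
y^{k+1}=\Pi_{K^\circ}\big(y^k+\tau_ke^k+G(x^{k+1})/\sigma_k\big)-\tau_ke^k .
$$

For $\tau_k=0$ these are the classical methods. Recall that Property 1 with $\mathcal M=\{\bar y\}$ is the semistability condition of [1].

**Theorem 2** *Let Property 1 and Assumption A hold.*

*(a) If $\mathcal M=\{\bar y\}$, then the conclusions of Theorem 1 hold for shifted SQP.*

*(b) For the shifted augmented Lagrangian method there are $\bar\kappa\ge1$ and $\bar\Lambda>0$ such that, for each $\Lambda\ge\bar\Lambda$, there are $\Gamma>0$, $\bar\sigma>0$ and a neighborhood $U$ of $\bar w$ with the following property. Let $w^0\in U$ and*

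$$
0<\sigma_k\le\bar\sigma,\qquad\tau_k=\kappa_k\sigma_k\rho_k,\qquad\bar\kappa\le\kappa_k\le\sigma_k^{-1/2}.
$$

*Then at each iteration there is a next iterate satisfying (24). Every sequence so generated converges to some $w^*\in\{\bar x\}\times\mathcal M$, and*

$$
\|w^{k+1}-w^*\|\le\Gamma\kappa_k\sigma_k\|w^k-w^*\|\le\tfrac12\|w^k-w^*\| .
$$

*In particular, convergence is Q-superlinear if $\sigma_k\to0$.*

*Proof* (a) The subproblem is (18) with $\sigma_k=\rho_k$, with $a_k$ as in the proof of Theorem 1, and with $\sigma_k(y-y^k)$ added to $b_k$. Since $\mathcal M$ is a singleton, on $D_k(R)$ we have

$$
\|y-y^k\|\le\ell\rho_k+R\tau_k\le(\ell+1)\rho_k
$$

for large $k$. Thus (19) holds with $\beta_0$ increased by $\ell+1$. Estimate (27) remains valid, and the rest of the proof is unchanged.

(b) The inclusion $y\in N_K(z)$ is equivalent to $z\in N_{K^\circ}(y)$. Hence the iteration is exactly (18) with $a_k=0$ and $b_k=0$.

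The contradiction argument in the proof of Theorem 1, now with $\kappa_k\in[k,\sigma_k^{-1/2}]$, gives $\bar\kappa$, $\bar\Lambda$ and a ball $V$ on which a step of length at most $\bar\Lambda\rho_k$ exists. For any step satisfying (24), inequality (8) gives

$$
\rho_{k+1}\le2\Lambda\sigma_k\rho_k+\tau_k\|e^k\|\le\Gamma_0\kappa_k\sigma_k\rho_k\le\Gamma_0\sqrt{\bar\sigma}\,\rho_k,
$$

with $\Gamma_0$ independent of $\bar\sigma$. Choose $\bar\sigma\le\bar\kappa^{-2}$ with $\Gamma_0\sqrt{\bar\sigma}\le\frac12$. The summation argument used for Theorem 1 gives convergence and the first rate inequality, with $\Gamma$ independent of $\bar\sigma$. Decreasing $\bar\sigma$ so that $\Gamma\sqrt{\bar\sigma}\le\frac12$ gives the second. $\square$

The choice $\tau_k=\sqrt{\sigma_k}\,\rho_k$ is always admissible in part (b), so $\bar\kappa$ need not be known.

## 5 Local minimizers without critical multipliers

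When the multiplier is unique, semistability at a local minimizer of an MP problem implies SOSC, and hence solvability of the unshifted subproblems [1]. A conic counterpart is given in [4]. Example 2 of [14] shows that this implication can fail for nonunique multipliers, and our Example 1 shows that MFCQ does not restore it at an individual multiplier.

We now prove that the implication is true if Property 1 holds at *all* multipliers and the problem admits an exact penalty. The latter means that, for some $c_0>0$,

$$
f(x)+c_0\operatorname{dist}(G(x),K)\ge f(\bar x)\qquad\text{for all $x$ near }\bar x. \tag{28}
$$

This holds at a local minimizer whenever the distance to the feasible set is locally $O(\operatorname{dist}(G(x),K))$. For MP, it therefore holds under MFCQ and for affine constraints.

The first step of the proof adapts an idea of Shapiro and Sun [18], who related Lipschitzian behavior of perturbed minimizers to the existence of augmented Lagrange multipliers. Reducibility of $K$ is not needed here.

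**Proposition 2** *Suppose that (28) holds and that Property 1 holds at $(\bar x,y)$ for every $y\in\mathcal M$. Then for every $\bar y\in\mathcal M$ there are $r>0$ and $\gamma>0$ such that*

$$
f(x)+\langle\bar y,u\rangle+r\|u\|^2\ge f(\bar x)+\gamma\|x-\bar x\|^2 \tag{29}
$$

*for all $x$ near $\bar x$ and all $u$ with $G(x)-u\in K$.*

*Proof* For $r>0$, define

$$
\psi_r(x)=f(x)-f(\bar x)+\|x-\bar x\|^4+\min_{u:\;G(x)-u\in K}\Big\{\langle\bar y,u\rangle+\frac r2\|u\|^2\Big\}.
$$

The minimizer $u_r(x)$ satisfies

$$
y_r(x):=\bar y+ru_r(x)=\Pi_{K^\circ}(\bar y+rG(x))\in N_K(G(x)-u_r(x)).
$$

The function $\psi_r$ has the locally Lipschitz gradient $\nabla_xL(x,y_r(x))+4\|x-\bar x\|^2(x-\bar x)$. By (8),

$$
\rho(x,y_r(x))\le\|\nabla\psi_r(x)\|+2\|u_r(x)\|+4\|x-\bar x\|^3. \tag{30}
$$

Fix a closed ball around $\bar x$ on which (28) holds. We first show that $\psi_r\ge0$ on this ball for some $r$.

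Suppose not. For $r=1,2,\dots$, let $x^r$ minimize $\psi_r$ on the ball, and put $u^r=u_r(x^r)$ and $y^r=y_r(x^r)$. From $\psi_r(x^r)<0$ and (28),

$$
\|x^r-\bar x\|^4+\frac r2\|u^r\|^2<(c_0+\|\bar y\|)\|u^r\| .
$$

Thus $\{ru^r\}$ and $\{y^r\}$ are bounded, $u^r\to0$ and $x^r\to\bar x$. In particular, $\nabla\psi_r(x^r)=0$ for large $r$.

Pass to a subsequence along which $y^r$ converges. By (30), its limit belongs to $\mathcal M$. Property 1 at this limit and (30) give $\|x^r-\bar x\|=O(\|u^r\|)$. Since $\langle\bar y,G(x^r)-u^r\rangle\le0$ and $\nabla_xL(\bar x,\bar y)=0$, we obtain

$$
\psi_r(x^r)\ge L(x^r,\bar y)-L(\bar x,\bar y)+\frac r2\|u^r\|^2\ge\Big(\frac r2-O(1)\Big)\|u^r\|^2\ge0
$$

for large $r$. This is a contradiction.

Now fix $r$ such that $\psi_r\ge0$ on the ball. Then $\psi_{2r}(x)\ge\frac r2\|u_{2r}(x)\|^2$ there. The function $\psi_{2r}$ is nonnegative, vanishes at $\bar x$, and has a Lipschitz gradient near $\bar x$. The descent lemma therefore gives $\|\nabla\psi_{2r}(x)\|^2=O(\psi_{2r}(x))$.

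As $y_{2r}(x)\to\bar y$ when $x\to\bar x$, estimates (5) and (30) imply

$$
\|x-\bar x\|=O\big(\sqrt{\psi_{2r}(x)}\big).
$$

Absorbing the quartic term in $\psi_{2r}$ yields (29). $\square$

**Theorem 3** *Let $\bar x$ be a stationary point of an MP problem, and let (28) hold. The following statements are equivalent:*

*(a) every multiplier in $\mathcal M$ is noncritical;*

*(b) every multiplier in $\mathcal M$ satisfies SOSC;*

*(c) Properties 1 and 2 hold for the unshifted method (4) at every multiplier in $\mathcal M$.*

*Proof* Implication (b)⇒(c) is the result of [7], in the form stated in [14, Sect. 1]. Implication (c)⇒(a) follows from the equivalence of Property 1 and noncriticality.

Assume (a). By the same equivalence, Proposition 2 applies. Take $\bar y\in\mathcal M$ and $\xi\in C$. For small $t>0$, put

$$
x=\bar x+t\xi,\qquad u=G(x)-\bar z-tG'(\bar x)\xi=O(t^2).
$$

Since $K$ is polyhedral, $G(x)-u\in K$. Also, $\langle\bar y,u\rangle=\langle\bar y,G(x)\rangle$. Thus (29) becomes

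$$
L(\bar x+t\xi,\bar y)-L(\bar x,\bar y)+O(t^4)\ge\gamma t^2\|\xi\|^2 .
$$

Dividing by $t^2$ and letting $t\to0$ gives (b). $\square$

Robinson [17] proved upper Lipschitzian behavior of KKT solutions under MFCQ and SOSC at all multipliers. Theorem 3 shows that, at local minimizers, his second-order condition is also necessary for this behavior under canonical perturbations. It also gives an exact criterion, under (28), for the absence of critical multipliers; sufficient conditions were obtained in [15]. Assumption (28) cannot be omitted: in [14, Example 2] all multipliers are noncritical and none satisfies SOSC.

## 6 Concluding remarks

For $C^2$-cone reducible problems, the error bound (5) implies solvability of sSQP subproblems once the dual cone is shifted by a sufficiently large multiple of the squared residual. For MP, noncriticality is therefore enough for fast local convergence with inequality constraints as well as with equalities. Analogous shifts work for SQP and for the augmented Lagrangian method.

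The results are local. As in the equality-constrained theory of [14], the limit is a stationary point that need not be a minimizer, and the step is a nearby stationary point of a possibly nonconvex subproblem. We have not addressed globalization, the cost of finding this stationary point, or nonisolated primal solutions.

The optimization structure enters through the identity $(\ker T)^\perp=\operatorname{im}T$, and the result does not extend to general variational inequalities. For instance, the variational inequality on $\mathbf R^2_+\times\mathbf R$ with the mapping $(x_3-x_1,\,-x_3-x_2,\,x_3^2)$ satisfies the natural residual error bound at its unique solution $0$. Yet the linearized third equation forces $x_3^{k+1}=x_3^k/2$ whenever $x_3^k\ne0$, however the complementarity conditions are shifted.
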